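# Convergence of Node Fault Injection Training to a Local Minimum

Claude

*Autonomous unpublished manuscript*

***Abstract*—Node fault injection, now usually called dropout, trains a multilayer perceptron while hidden nodes are switched off at random. Ho, Leung, Sum and Lau proved that, with weight decay, the weights approach the stationary set of an objective function. In this paper, we prove that the same algorithm converges with probability one to a strict local minimum if its step size is $1/(\log t\,\log\log t)$. The result holds for every data set, number of hidden nodes, fault rate, decay constant and initial weight vector. No noise is added, and no nondegeneracy is assumed of the gradient noise or of the Hessian. We also show that logarithmically slow decay is needed. There is a data set on which every nonincreasing, nonsummable step size of order $o((\log t)^{-2})$ can lead to a saddle point. For such faster step sizes, including the classical ones, we prove that the weights still converge from every initial vector to a point with positive semidefinite Hessian.**

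***Keywords*-convergence; dropout; local minimum; MLP; node fault; saddle point**

## I. Introduction

A network that must survive the loss of hidden nodes can be trained by exposing it to such losses. Sequin & Clay [22] and Bolt [5] introduced this method for multilayer perceptrons (MLPs). It later became a standard regularizer under the name dropout [24].

Ho, Leung, Sum & Lau [11] analyzed its on-line form with weight decay, for one sigmoid hidden layer and a linear output. Their Theorem 3 says that the weights approach the set of stationary points of an objective function, provided that the step sizes decrease, are not summable and are square summable. Sum, Leung & Ho [25] treated further output layers, and Senen-Cerda & Sanders [21] obtained convergence to a stationary set for projected dropout on general networks. The abstract of [11] announces convergence to a local minimum, but the theorem does not exclude saddle points.

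General results on stochastic gradient descent close only part of this gap. Tadić [27] and Dereich & Kassing [8] obtain a single stationary limit for analytic objectives. Pemantle [18], Brandière & Duflo [6] and Mertikopoulos *et al* [16] exclude *strict* saddles, where the Hessian has a negative eigenvalue, assuming that the noise excites unstable directions. Qiu *et al* [19] recently removed this assumption for almost every initial point. To obtain a local minimum from these results, one must still assume that all saddles are strict.

Degenerate saddles have been studied by Karatapanis [12] in one dimension, and by Ramaswamy & Solanki [20] with noise added to every coordinate. For a constant step size, Azizian *et al* [2] compare the long-run frequencies of visits to minimizing and non-minimizing stationary sets.

For node fault injection, the noise is determined by the data and takes finitely many values. As we shall see, it can vanish along the only descent direction of a degenerate saddle. We nevertheless prove the following for the model of [11], with step sizes satisfying $\sum_t\mu(t)=\infty$ and $\mu(t)\log t\to0$.

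1. From every initial vector, the weights converge with probability one to a stationary point with positive semidefinite Hessian (Theorem 2).
2. If $\mu(t)=(\log t)^{-1-o(1)}$, the limit is a strict local minimum, whatever the data and the parameters (Theorem 3). This is the main result.
3. For nonincreasing steps with $\mu(t)=o((\log t)^{-2})$, the limit can be a saddle (Theorem 4). Thus the statement in the abstract of [11] is false in general for the step sizes used there.

The positive results rest on a structural property of the network (Theorem 1): along every Hessian eigenvector with nonpositive eigenvalue, the noise acts either directly or through a succession of two updates.

Sections II and III describe the model, the tools and the algorithm. Section IV studies the objective function. The convergence theorems are proved in Section V and the counterexample in Section VI. Section VII concludes.

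## II. Background

### A. Network Model

Let $\mathcal D=\{(x_k,y_k)\}_{k=1}^N\subset\mathbb R^n\times\mathbb R$ be any data set, and put $\hat x_k=(x_k,1)$. The network has $m\ge1$ hidden nodes. Node $i$ has weights $w_i=(d_i,a_i)\in\mathbb R\times\mathbb R^{n+1}$, where the last entry of $a_i$ is the bias, and $w=(w_1,\dots,w_m)$. With $\sigma(u)=1/(1+e^{-u})$, define

$$z_{ik}=\sigma(a_i\cdot\hat x_k),\qquad \varphi_{ik}=d_iz_{ik},\qquad g_{ik}=\nabla_{w_i}\varphi_{ik}=(z_{ik},\,d_i\sigma'_{ik}\hat x_k).\tag{1}$$

Here $\sigma'_{ik}=z_{ik}(1-z_{ik})$, and $\sigma''_{ik}$ will denote the second derivative at the same point. The fault-free output on sample $k$ is $\sum_i\varphi_{ik}$.

All vector norms are Euclidean. The letters $c,C$ denote positive constants that may change from line to line.

### B. Results Used in the Analysis

*Fact 1 (Ax [1]):* Let $u_1,\dots,u_r$, $r\ge1$, be analytic germs in one variable, no nontrivial rational linear combination of which is constant. Then $\mathbb C(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

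*Fact 2 (Łojasiewicz [15]):* (i) If $w^*$ is in the closure of a semianalytic set, there is an analytic arc $w(s)$ with $w(0)=w^*$ that lies in the set for small $s>0$. (ii) If $w^*$ is an isolated zero of a real analytic map $\Phi$, then $\|\Phi(w)\|\ge c\|w-w^*\|^\nu$ near $w^*$ for some $\nu>0$.

*Fact 3 (Benaïm [3], Proposition 4.1 and Corollary 6.6):* Let $V$ be smooth with finitely many stationary points. Let
$$w(t+1)=w(t)+\mu(t)\{-\nabla V(w(t))+U(t)\}$$
be a bounded sequence, where $0<\mu(t)\to0$ and $\sum_t\mu(t)=\infty$. Suppose that for every $T>0$,

$$\lim_{t\to\infty}\ \max\Big\{\Big\|\sum_{j=t}^{t'-1}\mu(j)U(j)\Big\|:\ \sum_{j=t}^{t'-1}\mu(j)\le T\Big\}=0.\tag{2}$$

Then $w(t)$ converges to a stationary point.

## III. Training with Node Fault Injection

Fix a fault rate $0<p<1$ and a decay constant $\alpha>0$, and let $q=1-p$. A *draw* is a pair $\xi=(k,b)$ of a sample index and a mask $b\in\{0,1\}^m$. The index is uniform, and independently each $b_i$ equals $0$ with probability $p$. Thus every draw has a probability $\pi_\xi>0$. Put

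$$f_\xi=\sum_ib_i\varphi_{ik},\qquad e_\xi=y_k-f_\xi,\qquad X_\xi=e_\xi\nabla f_\xi,\qquad F_\xi=X_\xi-\alpha w.\tag{3}$$

Given independent draws $\xi(0),\xi(1),\dots$, the algorithm is

$$w(t+1)=w(t)+\mu(t)F_{\xi(t)}(w(t)).\tag{4}$$

This is algorithm (15) of [11].

We write $[k,i]$ for the draw of sample $k$ in which only node $i$ works. We also fix a draw $o$ with $b=0$. Since $X_o=0$, we have $F_\xi-F_o=X_\xi$.

*Assumption 1:* The step sizes are deterministic and positive, $\sum_t\mu(t)=\infty$, and $\mu(t)\log t\to0$.

A decreasing square summable sequence is $O(t^{-1/2})$. So Assumption 1 is weaker than the step size condition of [11].

## IV. Objective Function

The mean update is $\sum_\xi\pi_\xi F_\xi=-\nabla V$, where

$$V(w)=\frac12\sum_\xi\pi_\xi e_\xi(w)^2+\frac\alpha2\|w\|^2.\tag{5}$$

Up to an additive constant, this is $q$ times the objective function derived in [11]. Let $r_{ik}=\sum_b\pi_{(k,b)}b_ie_{(k,b)}$. A point is stationary exactly when, for all $i$,

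$$\alpha d_i=\sum_kr_{ik}z_{ik},\qquad \alpha a_i=d_i\sum_kr_{ik}\sigma'_{ik}\hat x_k.\tag{6}$$

The Hessian is $H=G+S+\alpha I$. Here $G=\sum_\xi\pi_\xi\nabla f_\xi\nabla f_\xi^T\succeq0$, and $S$ is block diagonal with blocks

$$S_i=-\sum_kr_{ik}\begin{bmatrix}0&\sigma'_{ik}\hat x_k^T\\ \sigma'_{ik}\hat x_k&d_i\sigma''_{ik}\hat x_k\hat x_k^T\end{bmatrix}.\tag{7}$$

We begin with an auxiliary consequence of Ax's theorem.

*Lemma 1:* $V$ has finitely many stationary points.

**(Proof)** Let $d=(d_1,\dots,d_m)$ and $\tilde z_\xi=(b_1z_{1k},\dots,b_mz_{mk})$. The first equations in (6) read
$$\Big(\alpha I+\sum_\xi\pi_\xi\tilde z_\xi\tilde z_\xi^T\Big)d=\sum_\xi\pi_\xi y_k\tilde z_\xi .$$
Hence, on the stationary set, $d$ is bounded and is a fixed rational function of the $z_{ik}$. By the second equations in (6), the same holds for $w$.

Suppose the stationary set is infinite. It then has an accumulation point, so by Fact 2(i) it contains a nonconstant analytic arc. The functions $u_{ik}=a_i\cdot\hat x_k$ are not all constant on this arc, since they determine $w$. Choose among them a maximal family $u_1,\dots,u_r$ that is rationally independent modulo constants.

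Every $e^{u_{ik}}$ has a power in the field $\mathbb L=\mathbb C(e^{u_1},\dots,e^{u_r})$. So the $z_{ik}$, the entries of $w$, and therefore the $u_{ik}$ are algebraic over $\mathbb L$. As $\mathbb L$ has transcendence degree at most $r$, this contradicts Fact 1. **Q.E.D.**

Call a draw $\zeta$ *linked* at a stationary point $w^*$ if

$$\nabla f_\zeta(w^*)\cdot X_\xi(w^*)\ne0\quad\text{for some draw }\xi.\tag{8}$$

A linked draw may have zero error at $w^*$, in which case $X_\zeta(w^*)=0$. But an update with $\xi$ changes that error, and $\zeta$ can then move the weights along $\nabla f_\zeta$.

*Theorem 1:* Let $w^*$ be stationary, and let $Hv=\lambda v$ at $w^*$ with $v\ne0$ and $\lambda<\alpha$. Then $v\cdot\nabla f_\zeta(w^*)\ne0$ for some linked draw $\zeta$.

**(Proof)** Suppose not. We show that $v_i^TS_iv_i\ge0$ for every block $v_i$ of $v$. This gives $v^THv\ge\alpha\|v\|^2$, a contradiction.

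Let $\psi_{ik}=g_{ik}\cdot v_i$. Let $R_i$ be the set of $k$ such that $e_{(k,b)}\ne0$ for some mask with $b_i=1$, and put
$$\mathcal N_i=\{g_{ik}:k\in R_i\}^\perp .$$
Note that $r_{ik}=0$ for $k\notin R_i$. If $b_i=1$, then $\nabla f_{[k,i]}\cdot\nabla f_{(k,b)}=\|g_{ik}\|^2>0$. Thus $[k,i]$ is linked for every $k\in R_i$, and so $v_i\in\mathcal N_i$.

*Case 1: $d_i=0$.* If $R_i$ is empty, then $S_i=0$. Otherwise $g_{ik}=(z_{ik},0)$ forces the first entry of $v_i$ to vanish. The lower right block in (7) is zero, so $v_i^TS_iv_i=0$.

*Case 2: $d_i\ne0$.* Let $j\ne i$. On any sample, the masks with working sets $\{j\}$ and $\{i,j\}$ give different errors. Hence $R_j$ contains every $k$, and $\psi_{jk}=0$ for all $k$. It follows that
$$(Gv)_i=\frac qN\sum_k\psi_{ik}g_{ik}.$$

We claim that $(Gv)_i\in\mathcal N_i$. If $d_j\neq0$ for some $j\ne i$, the same reasoning gives $\psi_{ik}=0$ for all $k$, and the claim holds. Otherwise $e_{(l,b)}=e_{[l,i]}$ whenever $b_i=1$, so $e_{[l,i]}\ne0$ for all $l\in R_i$. If $\psi_{ik}\ne0$, then $[k,i]$ is not linked, so $g_{ik}\cdot g_{il}=0$ for all $l\in R_i$. This proves the claim. Consequently

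$$S_iv_i=(\lambda-\alpha)v_i-(Gv)_i\in\mathcal N_i.\tag{9}$$

Every $h=(h_0,h')\in\mathcal N_i$ satisfies $\sigma'_{ik}\,\hat x_k\cdot h'=-z_{ik}h_0/d_i$ for $k\in R_i$. By (6) and (7), this has two consequences:

- the first entry of $S_ih$ is $\alpha h_0$;
- if $h_0=0$, then $S_ih=0$.

By (9) and the first consequence, $S_iv_i-\alpha v_i$ lies in $\mathcal N_i$ and has first entry zero. By the second, $S_i^2v_i=\alpha S_iv_i$. Since $S_i$ is symmetric, $\alpha\,v_i^TS_iv_i=\|S_iv_i\|^2\ge0$. **Q.E.D.**

## V. Convergence of the Algorithm

We first show that the weights have a limit. We then exclude strict saddles, and finally all remaining points that are not local minima.

### A. Existence of the Limit

*Lemma 2:* Under Assumption 1, every uniformly bounded martingale difference sequence $U(t)$ satisfies (2) with probability one. For every $w(0)$, the sequence (4) converges with probability one to a stationary point of $V$.

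**(Proof)** By the maximal Azuma–Hoeffding inequality, the maximum in (2) exceeds $\delta$ with probability at most
$$C\exp\Big(-\frac{c\delta^2}{T\sup_{j\ge t}\mu(j)}\Big).$$
This is summable in $t$, because $\sup_{j\ge t}\mu(j)=o(1/\log t)$. The Borel–Cantelli lemma gives the first assertion.

For boundedness we follow [11], [28], working in the Euclidean norm. Omitting the time index on the right,
$$d(t+1)=\{(1-\mu\alpha)I-\mu\tilde z_\xi\tilde z_\xi^T\}d+\mu y_k\tilde z_\xi .$$
Once $\mu(t)\le1/(\alpha+m)$, the matrix in braces has its eigenvalues in $[0,1-\mu\alpha]$. Thus
$$\|d(t+1)\|\le(1-\mu(t)\alpha)\|d(t)\|+C\mu(t).$$
The earlier steps have finitely many outcomes, so $d(t)$ has a deterministic bound. By (1) and (3), so does $X_{\xi(t)}(w(t))$. The same inequality then holds for $\|w(t)\|$, which is therefore bounded as well.

Now apply Lemma 1 and Fact 3 with $U(t)=F_{\xi(t)}(w(t))+\nabla V(w(t))$. **Q.E.D.**

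### B. Strict Saddle Points

Like Qiu *et al* [19], we fix the future draws and examine which states can stay near the saddle. Theorem 1 lets us dispense with a random initial point.

*Theorem 2:* Under Assumption 1, for every $w(0)$, the sequence (4) converges with probability one to a stationary point of $V$ at which $H\succeq0$.

**(Proof)** By Lemmas 1 and 2, it suffices to show that $\Pr(w(t)\to w^*)=0$ for each stationary $w^*$ whose Hessian $H$ has a negative eigenvalue.

Let $P_-$ be the orthogonal projection onto the sum of the negative eigenspaces, and let $P_+=I-P_-$. Choose $\lambda>0$ so that all negative eigenvalues are at most $-\lambda$. Theorem 1 gives a linked $\zeta$ with $P_-\nabla f_\zeta(w^*)\ne0$. Choose $c_0\in(0,1]$ so that $\nabla f_\zeta(w^*)$ lies in the interior of the cone
$$\mathcal C=\{\Delta\ne0:\ \|P_-\Delta\|\ge c_0\|P_+\Delta\|\}.$$

Let $B$ be the closed ball of a small radius $\delta$ about $w^*$. Let $\Gamma_t$ be the event that
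$$\Big\|\sum_{j\in J}\mu(j)\{DF_{\xi(j)}(w^*)+H\}\Big\|\le\delta^2$$
for every interval $J\subset[t,\infty)$ with $\sum_{j\in J}\mu(j)\le2\delta$. This event depends only on the draws from time $t$ on, and $\Pr(\Gamma_t)\to1$ by Lemma 2.

Take $t$ large, and split $[t,\infty)$ into blocks whose step sizes sum to numbers $\delta'\in[\delta,2\delta]$. Consider two trajectories that use the same draws from time $t$ on and both remain in $B$. At step $j$, their difference is multiplied by $I+\mu(j)\{DF_{\xi(j)}(w^*)+O(\delta)\}$. On $\Gamma_t$, one block therefore maps the difference $\Delta$ to
$$\Delta'=\{I-\delta'H+O(\delta^2)\}\Delta .$$
For $\Delta\in\mathcal C$, this gives
$$\|P_-\Delta'\|\ge(1+\lambda\delta-C\delta^2)\|P_-\Delta\|,\qquad c_0\|P_+\Delta'\|\le(1+C\delta^2)\|P_-\Delta\|.$$
If $\delta$ is small enough, the difference stays in $\mathcal C$ and grows geometrically, which is impossible inside $B$.

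Let $\Pi(t,w)$ be the probability of remaining in $B$ forever when starting from $w$ at time $t$. We have shown that, for large $t$,

$$w-w'\in\mathcal C\ \Longrightarrow\ \Pi(t,w)+\Pi(t,w')\le2-\Pr(\Gamma_t)\le\tfrac32.\tag{10}$$

Now let $w$ be close to $w^*$, let $t$ be large, and let $\xi$ be as in (8). The draws $o$ and $\xi$ lead from $w$ to points that differ by $\mu(t)X_\xi(w)$. By (8) and the mean value theorem, $e_\zeta$ takes different values at these points. So $e_\zeta(w')\ne0$ at one of them, say $w'$.

From $w'$, the draws $o$ and $\zeta$ lead to points that differ by $\mu(t+1)e_\zeta(w')\nabla f_\zeta(w')$. However small it is, this vector belongs to $\mathcal C$. By (10), $\Pi(t+2,\cdot)\le3/4$ at one of the two points. Hence

$$\Pi(t,w)\le1-\tfrac14\min_\xi\pi_\xi^2.\tag{11}$$

Let $A_s$ be the event that $w(t)\in B$ for all $t\ge s$. By Lévy's zero–one law, $\Pi(t,w(t))\to1$ almost surely on $A_s$. The event $\{w(t)\to w^*\}$ is contained in $\bigcup_sA_s$, and on it (11) eventually applies to $w(t)$. So it has probability zero. **Q.E.D.**

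### C. Steering Away from a Degenerate Saddle

Let $w^*$ be a stationary point with $H\succeq0$ that is not a local minimum, and let $V^*=V(w^*)$. If the probability of each draw $\xi\neq o$ is raised by $\beta_\xi$, at the expense of $o$, the mean dynamics become

$$\dot w=-\nabla V(w)+\sum_\xi\beta_\xi(s)X_\xi(w).\tag{12}$$

The next lemma shows that a small control $\beta$ brings $V$ below $V^*$. One part of the control creates errors on the linked draws, and a second part uses those errors. This is a form of the Lie bracket motion familiar from nonlinear control [26].

*Lemma 3:* There is $\kappa\ge3$ such that the following holds for all small $\rho>0$. Whenever $\|w^0-w^*\|\le\rho^3$, there are a time $T\le C\log(1/\rho)$ and a control $\beta$ for which the solution of (12) starting at $w^0$ satisfies
$$\sup_{s\le T}\|w(s)-w^*\|\le C\rho^2,\qquad V(w(T))\le V^*-\rho^\kappa .$$
The control is bounded by $C\rho$, is $C$-Lipschitz on $[0,1)$ and on $[1,2)$, and vanishes for $s\ge2$. The constants do not depend on $\rho$ or $w^0$.

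**(Proof)** Translate the coordinates so that $w^*=0$. Apply Fact 2(i) to $\{V<V^*\}$. Along the resulting arc, $V-V^*$ is a nonzero analytic function. So there is $\kappa\ge3$ such that, for every small $\rho$, some point $w^1$ satisfies

$$\|w^1\|\le\rho^3,\qquad V(w^1)\le V^*-2\rho^\kappa.\tag{13}$$

Let $P$ be the orthogonal projection onto $K=\ker H$. The diagonal entry of $H$ at $d_1$ is positive, so $H$ has a least positive eigenvalue $\lambda$. Put $T=2+(2\kappa/\lambda)\log(1/\rho)$.

*Step 1: A family of controls.* By Theorem 1, the vectors $P\nabla f_\zeta(0)$ with $\zeta$ linked span $K$. Choose linear functionals $\theta\mapsto\theta_\zeta$ on $K$ such that
$$\theta=\sum_{\zeta\text{ linked}}\theta_\zeta P\nabla f_\zeta(0).$$
A real vector space is not a finite union of proper subspaces. Hence, by (8), some combination $g=\sum_\xi\gamma_\xi X_\xi(0)$ satisfies $g\cdot\nabla f_\zeta(0)\ne0$ for every linked $\zeta$.

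Let $\chi=1$ on $[0,1)$ and $\chi=-1$ on $[1,2)$. Let $\eta$ solve $\dot\eta=-H\eta+\chi g$ with $\eta(0)=0$. Since $\dot\eta(0)=g$, the function $h_\zeta(s)=-\nabla f_\zeta(0)\cdot\eta(s)$ is not identically zero when $\zeta$ is linked. For such $\zeta$, define
$$\tau_\zeta(s)=\begin{cases}\rho^3/(2e_\zeta(0))&\text{if }e_\zeta(0)\ne0,\\[2pt] \rho\,h_\zeta(s)\big/\int_0^2h_\zeta^2&\text{if }e_\zeta(0)=0.\end{cases}$$
For $\theta\in K$ with $\|\theta\|\le3$, use on $[0,2)$ the control
$$\beta_\xi=\rho^2\gamma_\xi\chi+\theta_\xi\tau_\xi,$$
where the second term is omitted if $\xi$ is not linked.

*Step 2: The displacement in $K$.* Near $0$ we have $\|\dot w\|\le C\|w\|+C\rho^2$, so $w=O(\rho^2)$ on $[0,2]$. Therefore $\dot w=-Hw+\rho^2\chi g+O(\rho^3)$, and $w=\rho^2\eta+O(\rho^3)$. If $e_\zeta(0)=0$, it follows that
$$X_\zeta(w)=\rho^2h_\zeta\nabla f_\zeta(0)+O(\rho^3).$$
Thus, for both kinds of linked draws,
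$$\int_0^2\tau_\zeta X_\zeta(w)\,ds=\rho^3\nabla f_\zeta(0)+O(\rho^4).$$
Since $\int_0^2\chi=0$ and $P\nabla V(w)=O(\|w\|^2)$, we obtain $Pw(2)=Pw^0+\rho^3\theta+O(\rho^4)$.

After time $2$, the solution follows the gradient flow. As $H\succeq0$, we have $\frac d{ds}\|w\|\le C\|w\|^2$. Hence $w=O(\rho^2)$ up to time $T$, and

$$Pw(T)=Pw^0+\rho^3\theta+O(\rho^4T).\tag{14}$$

*Step 3: The choice of $\theta$.* Let $\bar w$ be the gradient flow with $\bar w(2)=w^1$. In the same way, $\bar w=O(\rho^3)$ on $[2,T]$ and $P\bar w(T)=Pw^1+O(\rho^6T)$. Put $\Delta=w-\bar w$.

By (14), the continuous map $\theta\mapsto\theta-\rho^{-3}P\Delta(T)$ takes values of norm at most $2+O(\rho T)\le3$. Brouwer's fixed point theorem gives a $\theta$ with $P\Delta(T)=0$.

On $[2,T]$ we have $\dot\Delta=-\{H+O(\rho^2)\}\Delta$. So $\Lambda=\|(I-P)\Delta\|^2-\|P\Delta\|^2$ satisfies
$$\dot\Lambda\le-2\lambda\|(I-P)\Delta\|^2+C\rho^2\|\Delta\|^2\le-\lambda\Lambda .$$
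Hence $\|\Delta(T)\|^2=\Lambda(T)\le e^{-\lambda(T-2)}=\rho^{2\kappa}$. Finally, $V$ does not increase along $\bar w$, and $\|\nabla V\|\le1$ near $0$. So (13) gives $V(w(T))\le V^*-\rho^\kappa$. **Q.E.D.**

### D. Convergence to a Local Minimum

The algorithm applies no control, but its draws occasionally imitate one. We estimate the probability of this by a change of measure, as in the theory of large deviations [9], [2]. Logarithmic schedules play a related role in simulated annealing [10], [13].

*Theorem 3:* For all $\mathcal D,m,p,\alpha$, there is $\varepsilon>0$ with the following property. If Assumption 1 holds and $\mu(t)\ge(\log t)^{-1-\varepsilon}$ for large $t$, then for every $w(0)$ the sequence (4) converges with probability one to a strict local minimum of $V$.

In particular, the conclusion holds for all $\mathcal D,m,p,\alpha$ and $w(0)$ if, for some $\mu_0>0$ and all large $t$,
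$$\mu(t)=\frac{\mu_0}{\log t\,\log\log t}.$$

**(Proof)** By Lemma 1, every local minimum is strict. By Theorem 2, it remains to exclude the finitely many points $w^*$ considered in Section V-C. Fix one of them. The argument below works for every sufficiently small $\varepsilon\in(0,1)$, so one $\varepsilon$ serves for all these points.

Let $B$ be a closed ball about $w^*$ on which
$$c\|w-w^*\|^\nu\le\|\nabla V(w)\|\le1,$$
as provided by Fact 2(ii). For a large integer $t_0$, put
$$\ell=\log t_0,\qquad \rho=\ell^{-\varepsilon},\qquad n_0=\lceil\sqrt{t_0}\,\rceil,\qquad B_0=\{w:\|w-w^*\|\le\rho^\kappa/2\}.$$
On $[t_0,2t_0]$ we have $\frac12\ell^{-1-\varepsilon}\le\mu(t)\le\ell^{-1}$.

Take $2\kappa\nu\varepsilon<1$. Then $\ell\,\|\nabla V\|^2\to\infty$ uniformly on $B\setminus B_0$ as $t_0\to\infty$. So, for $w(t)\in B\setminus B_0$ and $t\in[t_0,2t_0]$,

$$E[V(w(t+1))\mid w(t)]-V(w(t))\le-\mu(t)\|\nabla V\|^2+C\mu(t)^2\le-\ell^{-3}.\tag{15}$$

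Since $V\ge0$, optional stopping shows that the probability of spending the next $n_0$ steps in $B\setminus B_0$ is at most $C\ell^3/n_0$.

Start anywhere in $B$ at a time in $[t_0,2t_0-3n_0]$. We describe a way of leaving $B$ in three stages, each of at most $n_0$ steps.

*Stage 1.* By the estimate just given, the iterate leaves $B$ or reaches $B_0$ with probability at least $1/2$.

*Stage 2.* Suppose that $w(t_1)=w^0\in B_0$. Let $\beta$ and $T$ be given by Lemma 3, and call the controlled solution $W(s)$. Put $s_t=\sum_{j=t_1}^{t-1}\mu(j)$, and let $t_2$ be the last time with $s_{t_2}\le T$. Then $t_2-t_1\le2T\ell^{1+\varepsilon}\le n_0$.

Define a law $\widetilde\Pr$ under which the draws are independent, each $\xi\ne o$ has probability $\pi_\xi+\beta_\xi(s_t)$ at time $t$, and $o$ has the remaining probability. Under this law, the mean update is the right side of (12).

The accumulated martingale part, stopped on leaving $B$, has second moment at most $C\sum_{t_1\le t<t_2}\mu(t)^2\le CT/\ell$. By Doob's inequality, its norm stays below $\ell^{-1/3}$ with $\widetilde\Pr$-probability at least $1/2$. The total Euler discretization error along $W$ is $O(T/\ell)$, because the control is Lipschitz apart from two jumps. On this event, the discrete Gronwall inequality gives, up to time $t_2$ or the exit from $B$,
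$$\|w(t)-W(s_t)\|\le C\ell^{-1/3}e^{CT}\le C\ell^{-1/3}\rho^{-C_1},$$
where $C_1$ does not depend on $\varepsilon$.

Take $(C_1+\kappa)\varepsilon<1/3$, so that this bound is $o(\rho^\kappa)$. Then no exit occurs, and the event
$$A=\{w(t_2)\in B,\ \ V(w(t_2))\le V^*-\tfrac34\rho^\kappa\}$$
satisfies $\widetilde\Pr(A)\ge1/2$.

The two laws differ in at most $4\ell^{1+\varepsilon}+1$ draws, and each probability is changed by $O(\rho)$. So their likelihood ratio $L=d\widetilde\Pr/d\Pr$ satisfies
$$E[L^2]\le(1+C\rho^2)^{4\ell^{1+\varepsilon}+1}\le\exp(C\ell^{1-\varepsilon}).$$
By the Cauchy–Schwarz inequality,

$$\Pr(A)\ge\frac{\widetilde\Pr(A)^2}{E[L^2]}\ge\tfrac14\exp(-C\ell^{1-\varepsilon}).\tag{16}$$

*Stage 3.* Suppose that $A$ occurs. On $B_0$ we have $V\ge V^*-\rho^\kappa/2$. Also $V^*>0$, since $w^*$ is not a minimum. By (15), $V(w(t))$ stopped on leaving $B\setminus B_0$ is a nonnegative supermartingale during the next $n_0$ steps. So the probability that it stops in $B_0$ is at most
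$$\frac{V^*-3\rho^\kappa/4}{V^*-\rho^\kappa/2}\le1-c\rho^\kappa .$$
The iterate therefore leaves $B$ with probability at least $c\rho^\kappa-C\ell^3/n_0\ge c\rho^\kappa/2$.

By the strong Markov property, the probability of leaving $B$ within $3n_0$ steps is at least
$$c\rho^\kappa\exp(-C\ell^{1-\varepsilon})\ge t_0^{-1/4}.$$
The interval $[t_0,2t_0]$ contains at least $\sqrt{t_0}/4$ consecutive periods of length $3n_0$. So the probability of staying in $B$ throughout it is at most $\exp(-t_0^{1/4}/4)$, which tends to zero. Hence $\Pr(w(t)\to w^*)=0$. **Q.E.D.**

## VI. Failure for Faster Step Sizes

Gradient noise induces a drift along flat directions [4], [14], [23], and with a constant step size it can make saddles attractive [7], [29]. We construct a data set on which this drift blocks the only way down from a saddle, even though the step size tends to zero.

### A. Construction of the Data Set

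For a stationary point $w^*$ and a vector $v$, let $D_v$ denote the derivative along $v$, and put
$$A=\nabla^2D_vV(w^*),\qquad \Sigma=\sum_\xi\pi_\xi F_\xi(w^*)F_\xi(w^*)^T .$$

*Lemma 4:* Let $n=2$, and let $m,p,\alpha$ be arbitrary. There are a data set, a stationary point $w^*$, a vector $v$ with $\|v\|=2$ and a symmetric matrix $Q$ such that:

- (a) $H\succeq0$, $\ker H=\mathbb Rv$ and $D_v^3V(w^*)=-1$;
- (b) $v\cdot F_\xi(w^*)=0$ for every draw $\xi$;
- (c) $HQ+QH=-A-vv^T/16$ and $\operatorname{tr}(Q\Sigma)<0$.

**(Proof)** Let $w_1^*=(1,1,0,0)$ and $v_1=(1,-1,-1,1)$, and let all other blocks of $w^*$ and $v$ be zero. For node 1 we use the basis $v,\mathbf e_d,\mathbf e_1,\mathbf e_c$. The last three vectors correspond to the output weight, the first input weight and the bias. Write $\varphi$ for the contribution of node 1 to the output, and put $\omega=q/N$.

*Step 1: Inputs.* Consider the curve $x(u)=(u,\,2+e^u-u)$, and put $z=\sigma(u)$. At $w^*$ and the input $x(u)$, direct differentiation gives

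$$\begin{gathered}D_v\varphi=0,\qquad D_{\mathbf e_d}D_v\varphi=-z,\qquad D_{\mathbf e_1}D_v\varphi=uz^2,\qquad D_{\mathbf e_c}D_v\varphi=z^2,\\ D_v^2\varphi=-e^u,\qquad D_v^3\varphi=\frac{2z-3z^2}{(1-z)^2},\qquad D_{\mathbf e_1}^2D_v\varphi=u^2(3z^2-4z^3).\end{gathered}\tag{17}$$

Let $\mathcal E$ be the space of functions of $u$ spanned by $1$, $u$ and the entries of $\nabla\varphi$, $\nabla^2\varphi$ and $\nabla^2D_v\varphi$ in our basis. Choose $u_1,\dots,u_J$ whose evaluations span the dual of $\mathcal E$. The *regular* inputs are $x(u_1),\dots,x(u_J)$, one or more further copies of $x(u_1)$, and a point $x(u_0)$.

We add two *special* inputs with first coordinates $\pm1$. Their second coordinates are chosen so that $D_v\varphi=\mp\psi$, where
$$\omega\psi\{\sigma(1)-\sigma(-1)\}=2\alpha .$$
This is possible because $D_v\varphi$ is a nonconstant affine function of the second coordinate. We can also arrange that

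$$p\omega\sum_kz_{1k}(x_{k1}+x_{k2}-2)=4\alpha+2\omega\psi^2.\tag{18}$$

Indeed, fix $u_0$ and let the number of copies of $x(u_1)$ grow. As $\omega\psi$ is constant, the left side stays bounded and the right side tends to infinity. Fix a large number of copies, and then increase $u_0$ until equality holds.

*Step 2: Targets.* We have $r_{1k}=\omega(y_k-z_{1k})$, and $r_{jk}=r_{1k}+p\omega z_{1k}$ for $j\ge2$. Give the special inputs the targets $y_k=z_{1k}$. Since $v\cdot w^*=0$ and $D_v\varphi=0$ on the regular inputs, (b) follows.

By choosing the regular targets, we can make
$$\langle\Phi\rangle=\sum_{k\text{ regular}}r_{1k}\Phi(x_{k1})$$
any linear functional on $\mathcal E$. The following members of $\mathcal E$ are linearly independent:
$$1,\ z,\ \sigma',\ \sigma'',\ e^u,\ D_v^3\varphi;\qquad u,\ u\sigma',\ uz^2,\ u\sigma'';\qquad u^2\sigma'',\ u^2(3z^2-4z^3).$$
To see this, note that $u$ is transcendental over $\mathbb R(z)$, so the three groups can be checked separately. Within a group, use $\sigma'=z-z^2$, $\sigma''=z-3z^2+2z^3$ and $e^u=z/(1-z)$, and compare poles at $z=1$ and coefficients.

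We prescribe

$$\begin{gathered}\langle z\rangle=\langle u\sigma'\rangle=\alpha,\qquad \langle\sigma'\rangle=\langle\sigma''\rangle=\langle u\sigma''\rangle=0,\qquad \langle u^2\sigma''\rangle=-\alpha,\\ \langle uz^2\rangle=-\alpha-2\omega\psi\sigma'(1),\qquad \langle e^u\rangle=-4\alpha-2\omega\psi^2.\end{gathered}\tag{19}$$

We choose $\langle1\rangle$ and $\langle u\rangle$ so that $\sum_kr_{jk}=\sum_kr_{jk}x_{k1}=0$ for $j\ge2$. Together with (18) and (19), this gives $\sum_kr_{jk}\hat x_k=0$. So for $j\ge2$, both the gradient block and $S_j$ vanish.

The gradient block of node 1 is $\alpha w_1^*-\langle\nabla\varphi\rangle$. It is orthogonal to our four basis vectors by (17) and (19). Thus $w^*$ is stationary.

*Step 3: The Hessian.* The blocks $j\ge2$ of $Hv$ vanish, because the two special values of $D_v\varphi$ sum to zero. The products of $Hv$ with $\mathbf e_d,\mathbf e_c,\mathbf e_1,v$ are, respectively,
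$$\alpha-2\alpha+\langle z\rangle,\qquad \alpha-\langle z^2\rangle,\qquad -\alpha-2\omega\psi\sigma'(1)-\langle uz^2\rangle,\qquad 4\alpha+2\omega\psi^2+\langle e^u\rangle .$$
All four vanish by (19), so $Hv=0$.

On the span of $\mathbf e_d,\mathbf e_1,\mathbf e_c$, the form $S+\alpha I$ has the positive definite matrix
$$\alpha\begin{bmatrix}1&-1&0\\-1&2&0\\0&0&1\end{bmatrix}.$$
On the other nodes it equals $\alpha I$. Since $G\succeq0$, the form $H$ is positive definite on a complement of $v$. Hence $H\succeq0$ and $\ker H=\mathbb Rv$.

By (5), $A=A_0-\langle\nabla^2D_v\varphi\rangle$, where $A_0$ does not depend on the regular targets. We choose $\langle D_v^3\varphi\rangle$ so that $v^TAv=-1$. This proves (a).

*Step 4: The sign of the drift.* The quadratic form of $-A-vv^T/16$ vanishes at $v$. Diagonalizing $H$, we see that the equation in (c) has a unique symmetric solution with $v^TQv=0$.

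Put $\Sigma_1=\sum_b\pi_{(1,b)}\nabla f_{(1,b)}\nabla f_{(1,b)}^T$, where sample 1 has the input $x(u_1)$. We first arrange that $\operatorname{tr}(Q\Sigma_1)<0$.

Among the functions spanning $\mathcal E$, only $u^2\sigma''$ and $u^2(3z^2-4z^3)$ have degree two in $u$ over $\mathbb R(z)$. So we may lower $\langle u^2(3z^2-4z^3)\rangle$ by any amount $\theta$, keeping the functional fixed on all the other spanning functions. This preserves Steps 2 and 3.

The change adds $\theta\,ll^T$ to $A$, where $l$ has first block $(0,1,-1,0)$ and no other nonzero block. Indeed, $l$ is orthogonal to $v,\mathbf e_d,\mathbf e_c$, and $l\cdot\mathbf e_1=1$. It therefore subtracts $\theta Q_1$ from $Q$, where
$$Q_1=\int_0^\infty e^{-sH}ll^Te^{-sH}\,ds\succeq0 .$$
Since $l\cdot\nabla f_{[1,1]}=\sigma'(u_1)(2u_1-2-e^{u_1})\ne0$, we have $\operatorname{tr}(Q_1\Sigma_1)>0$. So $\operatorname{tr}(Q\Sigma_1)<0$ for large $\theta$.

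Finally, add $M$ and $-M$ to the targets of two copies of $x(u_1)$. This changes $V$ only by a constant and preserves (b). It changes $\Sigma$ by $2M^2\Sigma_1+O(M)$. So (c) holds for large $M$. **Q.E.D.**

### B. Convergence to the Saddle

By Lemma 4(a), $V(w^*+sv)=V^*-s^3/6+O(s^4)$, where $V^*=V(w^*)$. So $w^*$ is not a local minimum.

*Theorem 4:* Take the data set of Lemma 4. Let $\mu(t)$ be any nonincreasing positive sequence with $\mu(0)<1/\alpha$, $\sum_t\mu(t)=\infty$ and $\mu(t)(\log t)^2\to0$. Then there is a nonempty open set of initial vectors from which $w(t)\to w^*$ with positive probability.

**(Proof)** Write $h=w-w^*$. Choose $\delta>0$ with $\operatorname{tr}((Q+\delta H)\Sigma)<0$, and define
$$Y_1(w)=v\cdot h+\tfrac12h^T(Q+\delta H)h .$$
Let $B$ be a closed ball of small radius $R$ about $w^*$ that contains no other stationary point. By Lemma 4(a) and (c), on $B$,
$$\nabla Y_1\cdot\nabla V=\delta\|Hh\|^2-\frac{(v\cdot h)^2}{32}+O(\|h\|^3)\ge c\|h\|^2-CY_1^2 .$$

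Let $\Delta Y$ denote the change of a function $Y$ in one step of size $\mu$ from $w\in B$. As $Y_1$ is quadratic,
$$E[\Delta Y_1]=-\mu\nabla Y_1\cdot\nabla V+\frac{\mu^2}2\big\{\operatorname{tr}((Q+\delta H)\Sigma)+O(\|h\|)\big\}.$$
By Lemma 4(b), $|\Delta Y_1|\le C\mu(\|h\|+\mu)$. Hence there is $c_1>0$ such that $Y=Y_1$ satisfies, for small $\mu$ and $|Y(w)|\le c_1\sqrt\mu$,

$$E[\Delta Y]\le-c\mu(\|h\|^2+\mu),\qquad (\Delta Y)^2\le C\mu^2(\|h\|^2+\mu).\tag{20}$$

Next, write $h=sv+h_\perp$ with $h_\perp\perp v$. Taylor's formula gives
$$V-V^*\ge c\|h_\perp\|^2-s^3/6-Cs^4 .$$
If $Y_1\le0$, then $s\le C\|h_\perp\|^2$. So, for small $R$, we have $V>V^*$ on $B\cap\{Y_1\le0\}$ except at $w^*$.

Choose $\eta>0$ below the minimum of $V-V^*$ on $\{Y_1\le0,\ R/2\le\|h\|\le R\}$, and put $Y_2=V-V^*-\eta$. Where $|Y_2|$ is small in $B$, both $\|h\|$ and $\|\nabla V\|$ are bounded away from zero. So (20) also holds for $Y=Y_2$.

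The set
$$O=\{\|h\|<R/2,\ Y_1<0,\ Y_2<0\}$$
is open, and it contains $w^*-sv$ for small $s>0$. By the choice of $\eta$, a small step can leave $O$ only by making $Y_1\ge0$ or $Y_2\ge0$.

For a small constant $c_2>0$, define
$$Z(t)=\sum_{j=1}^2\exp\Big(\frac{c_2}{\mu(t)}\min\{Y_j(w(t)),0\}\Big).$$
Let $t$ be large and $w(t)\in O$. As $\mu$ is nonincreasing, replacing $\mu(t+1)$ by $\mu=\mu(t)$ can only increase $Z(t+1)$. There are two cases for each of its terms.

*Case 1: $Y_j(w(t))\ge-c_1\sqrt\mu$.* By (20) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$, we have $E[\exp(c_2\Delta Y_j/\mu)]\le1$. So the term does not increase in expectation.

*Case 2: $Y_j(w(t))<-c_1\sqrt\mu$.* As $|\Delta Y_j|\le C\mu$, the term is at most $\exp(-c/\sqrt\mu)$ after the step.

Therefore
$$E[Z(t+1)\mid w(t)]\le Z(t)+2\exp\big(-c/\sqrt{\mu(t)}\big).$$
Since $Z\ge1$ at an exit from $O$, optional stopping gives, for $w(t_0)\in O$,
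$$\Pr(\text{exit from }O\text{ after }t_0\mid w(t_0))\le Z(t_0)+2\sum_{t\ge t_0}\exp\big(-c/\sqrt{\mu(t)}\big).$$
The series converges because $\mu(t)(\log t)^2\to0$.

Fix an open ball $O'$ whose closure lies in $O$. For large $t_0$, the right side is below $1/2$ whenever $w(t_0)\in O'$. By Lemma 2, almost every trajectory that stays in $O$ converges to a stationary point in $B$, which must be $w^*$.

With probability $p^{mt_0}$, all nodes fail in each of the first $t_0$ steps. In that case $w(t_0)=\gamma w(0)$, where $\gamma=\prod_{t<t_0}(1-\alpha\mu(t))>0$. So the open set $\gamma^{-1}O'$ has the required property. **Q.E.D.**

## VII. Conclusion

We have shown that node fault injection with weight decay converges with probability one to a strict local minimum under a single logarithmic schedule, for every data set and every initial vector (Theorem 3). For all step sizes in Assumption 1, the limit exists and has a positive semidefinite Hessian (Theorem 2). For the step sizes of [11], and for all power laws, the limit need not be a local minimum (Theorem 4).

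Some questions remain open. The exponent $\varepsilon$ in Theorem 3 depends on the problem, so we do not know whether $(\log t)^{-\gamma}$ with a fixed $1<\gamma\le2$ works for every data set. The theorem is asymptotic and gives no practical bound on the training time; local optimality is in general hard even to check [17]. Finally, our proof of Theorem 1 is specific to one hidden layer.

## References

[1] Ax J., On Schanuel's conjectures, *Annals of Mathematics*, Vol.93, 252-268, 1971.

[2] Azizian W., F. Iutzeler, J. Malick and P. Mertikopoulos, What is the long-run distribution of stochastic gradient descent? A large deviations analysis, arXiv:2406.09241, 2024.

[3] Benaïm M., Dynamics of stochastic approximation algorithms, *Séminaire de Probabilités XXXIII*, Springer LNM 1709, 1-68, 1999.

[4] Blanc G., N. Gupta, G. Valiant and P. Valiant, Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process, *Proc. COLT*, 2020.

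[5] Bolt G., PhD thesis on fault tolerance in multilayer perceptrons, University of York, UK, 1992.

[6] Brandière O. and M. Duflo, Les algorithmes stochastiques contournent-ils les pièges?, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, Vol.32, 395-427, 1996.

[7] Chen F., D. Kunin, A. Yamamura and S. Ganguli, Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks, arXiv:2306.04251, 2023.

[8] Dereich S. and S. Kassing, Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes, arXiv:2102.09385, 2021.

[9] Freidlin M.I. and A.D. Wentzell, *Random Perturbations of Dynamical Systems*, Springer, 1984.

[10] Hajek B., Cooling schedules for optimal annealing, *Mathematics of Operations Research*, Vol.13, 311-329, 1988.

[11] Ho K., C.S. Leung, J. Sum and S.C. Lau, Convergence analysis of node fault injection during training, conference paper.

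[12] Karatapanis K., One-dimensional system arising in stochastic gradient descent, arXiv:1802.06760, 2018.

[13] Kushner H.J., Asymptotic global behavior for stochastic approximation and diffusions with slowly decreasing noise effects: Global minimization via Monte Carlo, *SIAM Journal on Applied Mathematics*, Vol.47, 169-185, 1987.

[14] Li Z., T. Wang and S. Arora, What happens after SGD reaches zero loss? A mathematical framework, *Proc. ICLR*, 2022.

[15] Łojasiewicz S., *Ensembles semi-analytiques*, IHES lecture notes, 1965.

[16] Mertikopoulos P., N. Hallak, A. Kavis and V. Cevher, On the almost sure convergence of stochastic gradient descent in non-convex problems, arXiv:2006.11144, 2020.

[17] Murty K.G. and S.N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, *Mathematical Programming*, Vol.39, 117-129, 1987.

[18] Pemantle R., Nonconvergence to unstable points in urn models and stochastic approximations, *Annals of Probability*, Vol.18, 698-712, 1990.

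[19] Qiu J., B. Ma, A. Milzarek and J. Zhang, Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework, arXiv:2608.03001, 2026.

[20] Ramaswamy A. and P. Solanki, Polynomial-time handovers from strict and degenerate saddles to local Polyak–Łojasiewicz basins in deep learning, arXiv:2612.31290, 2026.

[21] Senen-Cerda A. and J. Sanders, Almost sure convergence of dropout algorithms for neural networks, arXiv:2002.02247, 2020.

[22] Sequin C.H. and R.D. Clay, Fault tolerance in feedforward artificial neural networks, *Neural Networks*, Vol.4, 111-141, 1991.

[23] Shalova A., A. Schlichting and M. Peletier, Singular-limit analysis of gradient descent with noise injection, arXiv:2404.12293, 2024.

[24] Srivastava N., G. Hinton, A. Krizhevsky, I. Sutskever and R. Salakhutdinov, Dropout: A simple way to prevent neural networks from overfitting, *Journal of Machine Learning Research*, Vol.15, 1929-1958, 2014.

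[25] Sum J., C.S. Leung and K. Ho, On-line node fault injection training algorithm for MLP networks: Objective function and convergence analysis, *IEEE Transactions on Neural Networks and Learning Systems*, Vol.23(2), 211-222, 2012.

[26] Sussmann H.J., A general theorem on local controllability, *SIAM Journal on Control and Optimization*, Vol.25, 158-194, 1987.

[27] Tadić V.B., Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema, *Stochastic Processes and their Applications*, Vol.125, 1715-1755, 2015.

[28] Zhang H., W. Wu, F. Liu and M. Yao, Boundedness and convergence of online gradient method with penalty for feedforward neural networks, *IEEE Transactions on Neural Networks*, Vol.20(6), 1050-1054, 2009.

[29] Ziyin L., B. Li, T. Galanti and M. Ueda, Type-II saddles and probabilistic stability of stochastic gradient descent, arXiv:2303.13093, 2023.
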